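# Convergence of Approximate Solutions of Quasi-Equilibrium Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study whether approximate solutions of quasi-equilibrium problems converge to exact solutions, a question raised by Alleche and Rădulescu. The constraint mapping sends a compact convex subset of a real Banach space into itself and has nonempty, closed and convex values. Suppose first that it is lower semicontinuous with a closed fixed point set, and that the bifunction is upper semicontinuous, nonnegative on the diagonal, and convex and continuous in its second variable. We prove that, for every linear perturbation outside countably many Lipschitz hypersurfaces, approximate solutions can be chosen whose distance to the solution set tends to zero. Exceptions do occur: in a planar problem with a unique solution, all approximate solutions converge to an infeasible point. For sub-lower semicontinuous mappings, we show that fixed points may fail to exist, even in the plane and for almost every small translation. We then determine the least order of iterated sub-lower semicontinuity that forces a fixed point. It is $\min\{n,d+1\}$ for a domain of dimension $n$ and values of dimension at most $d$, and it is the first uncountable ordinal when $n$ and $d$ are both infinite.

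**Keywords** Quasi-equilibrium problem · Approximate solution · Sub-lower semicontinuity · Fixed point · Continuous selection

**Mathematics Subject Classification** 47J20 · 49J53 · 47H10 · 54C65

## 1 Introduction

The quasi-equilibrium problem extends the minimax inequality of Fan [1] and the equilibrium problem of Blum and Oettli [2] by letting the constraint set depend on the unknown. It covers quasi-variational inequalities and generalized Nash games. The classical existence theory, which goes back to Mosco [3], requires a lower semicontinuous constraint mapping with closed graph.

In finite dimension, Cubiotti [4] replaced the closedness of the graph by that of the fixed point set. This was carried over to Banach spaces by Castellani and Giuli [5] and by Alleche and Rădulescu [6]; see [7,8] for later existence results. Approximate solutions, obtained by enlarging the constraint sets by $\varepsilon$, were shown to exist for lower semicontinuous mappings in [9]. Under further conditions linking the constraints to the bifunction, they were obtained in [6] for sub-lower semicontinuous mappings. These are the almost lower semicontinuous mappings of selection theory [10,11], also used for vector problems in [12].

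The paper [6] ends by asking about the convergence of these approximate solutions. For lower semicontinuous mappings with closed graph, a cluster point is feasible and the usual limiting argument applies, as in [13]. Without a closed graph, a limit of almost feasible points need not be feasible. Two questions then arise. If exact solutions exist, can they be reached by approximate ones? And does sub-lower semicontinuity, which produces approximate solutions, produce any exact solution? We answer both for self-mappings of a compact convex set with closed convex values.

Sections 3 and 4 concern lower semicontinuous mappings with a closed fixed point set. The bifunction is upper semicontinuous, nonnegative on the diagonal, and quasi-convex and continuous in its second variable. Theorem 3.1 identifies the only obstruction to convergence, which is a continuum of degenerate limit points issuing from the solution set. Theorem 4.1, our first main result, shows that this obstruction is exceptional when the bifunction is convex in its second variable. For all linear perturbations outside countably many Lipschitz hypersurfaces, suitably chosen approximate solutions approach the solution set. Example 4.1 shows that codimension one is optimal in every finite dimension $n\ge2$, and that one cannot expect all approximate solutions to approach the solution set. These two sections also cover separable weakly compact sets, with weak-to-norm semicontinuity assumptions.

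Section 5 concerns sub-lower semicontinuous mappings. It is known that they need not have continuous selections [14]. Brown [15,16] studied iterated derived mappings and showed that $n$ iterations decide the existence of a selection with values in $\mathbb R^n$. A fixed point is a much weaker requirement than a selection, as the Kakutani theorem illustrates. Our second main result, Theorem 5.1, shows that it nevertheless requires exactly the same number of iterations, and gives this number for every dimension of the domain and of the values. The new part is the construction of the mappings without fixed points. Finally, a Besicovitch set gives a planar example in which almost every small translation has no fixed point.

## 2 Notations and Preliminaries

Throughout, $E$ is a real Banach space with dual $E^*$, and $\tau$ is either its norm topology or its weak topology. The set $C\subset E$ is nonempty, convex, separable and $\tau$-compact. It is therefore bounded, and $\tau$ is metrizable on $C$. We fix a compatible metric $\varrho$, and we write $\varrho(P,Q)$ for the infimum of the distances between points of $P$ and points of $Q$. The symbol $\operatorname{dist}$ refers to the norm.

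*As the domain of a mapping, or as the first variable of a bifunction, $C$ carries the topology $\tau$. As the target, or as the second variable, it carries the norm topology.* When $\tau$ is the norm topology, all notions have their usual meaning.

Given $A:C\rightrightarrows C$ and $\Phi:C\times C\to\mathbb R$, the *quasi-equilibrium problem* is

$$\text{find } x^*\in A(x^*)\ \text{ such that }\ \Phi(x^*,y)\ge0\quad\forall y\in A(x^*).\tag{QEP}$$

We write $\operatorname{fix}(A)=\{x\in C:x\in A(x)\}$.

A mapping $B:C\rightrightarrows C$ with nonempty values is *locally selectionable* [17] iff, whenever $y_0\in B(x_0)$, it has a continuous selection $g$ on a neighborhood of $x_0$ with $g(x_0)=y_0$. This holds if the fibers $\{x:y\in B(x)\}$ are open. By the Michael selection theorem [18], it also holds if $B$ is lower semicontinuous with closed convex values, and then $g$ can be defined on all of $C$.

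We will use the following assumptions.

- (H1) $A$ is lower semicontinuous with nonempty, closed and convex values, and $\operatorname{fix}(A)$ is closed.
- (H2) $\Phi$ is upper semicontinuous on $C\times C$, quasi-convex in its second variable, and $\Phi(x,x)\ge0$ for every $x\in C$.
- (H3) $\Phi$ is lower semicontinuous in its second variable.

Assumptions (H1) and (H2) are of the type used in [6, Theorem 4.1], while (H3) is additional.

An *outer approximation* of $A$ is a family of mappings $A_\varepsilon:C\rightrightarrows C$, $\varepsilon>0$, such that

1. each $A_\varepsilon$ is locally selectionable and has convex values;
2. $A(x)\subset A_\varepsilon(x)\subset A_{\varepsilon'}(x)$ whenever $\varepsilon<\varepsilon'$;
3. $\bigcap_{\varepsilon>0}\operatorname{cl}A_\varepsilon(x)=A(x)$ for every $x\in C$.

An *$\varepsilon$-solution* of (QEP) is a point $x$ in the $\tau$-closure of $\operatorname{fix}(A_\varepsilon)$ such that
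$$\Phi(x,y)\ge0\quad\forall y\in A_\varepsilon(x).$$

The basic example is the *metric enlargement*
$$A_\varepsilon(x)=\{y\in C:\operatorname{dist}(y,A(x))<\varepsilon\},$$
whose fibers are open under (H1). For the norm topology, it gives the $\varepsilon$-solutions of [6]. Another example is the relaxation $\{y\in C:h(x,y)<\varepsilon\}$ of a constraint $h(x,y)\le0$, where $h$ is upper semicontinuous in $x$, and quasi-convex and lower semicontinuous in $y$.

A *Lipschitz hypersurface* of $E^*$ is a set $\{\eta+\varphi(\eta)\xi:\eta\in H\}$, where $E^*=H\oplus\mathbb R\xi$, the hyperplane $H$ is closed and $\varphi:H\to\mathbb R$ is Lipschitz. A countable union of such sets is meager, and it is Lebesgue null when $E$ is finite dimensional.

We also need the following separation lemma [19, Chapter I]. If $K_0$ and $K_1$ are disjoint closed subsets of a compact metric space $N$, then either some compact connected subset of $N$ meets both, or $N$ is the union of two disjoint compact sets containing $K_0$ and $K_1$, respectively.

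## 3 Convergence of Approximate Solutions: A Selection Theory Approach

We begin with a form of the existence argument of [4–6].

**Lemma 3.1** *Assume (H2). Let $B:C\rightrightarrows C$ be locally selectionable with convex values, and let $F\subset C$ be a closed set containing $\operatorname{fix}(B)$. Then there exists $x\in F$ such that $\Phi(x,y)\ge0$ for every $y\in B(x)$.*

*Proof* Suppose not. By upper semicontinuity, each point of $F$ has an open neighborhood on which $B$ has a continuous selection $g$ satisfying $\Phi(z,g(z))<0$. Each point outside $F$ has an open neighborhood, disjoint from $F$, on which $B$ has a continuous selection.

A finite partition of unity glues these into a continuous selection $f$ of $B$. By quasi-convexity, $\Phi(z,f(z))<0$ for every $z\in F$. The mapping $f:C\to C$ is norm continuous with norm compact range, so it has a fixed point $z$ by the Schauder theorem. Then $z\in\operatorname{fix}(B)\subset F$ and $\Phi(z,z)<0$, a contradiction. □

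For the rest of this section, we assume (H1)–(H3) and fix an outer approximation. We put
$$D=\operatorname{fix}(A),\qquad D_\varepsilon=\operatorname{cl}_\tau\operatorname{fix}(A_\varepsilon),\qquad Z=\bigcap_{\varepsilon>0}D_\varepsilon,$$
$$m(x)=\inf_{y\in A(x)}\Phi(x,y),\qquad V=\{x\in Z:m(x)\ge0\}.$$
Let $S$ be the set of solutions and $S_\varepsilon$ the set of $\varepsilon$-solutions. Then $D\subset Z$ and $S=V\cap D$. By Lemma 3.1, both $S$ and $S_\varepsilon$ are nonempty.

The function $m$ is upper semicontinuous, since it is the infimum of the functions $x\mapsto\Phi(x,g(x))$ over all continuous selections $g$ of $A$. Hence the sets
$$V_\varepsilon=\{x\in D_\varepsilon:m(x)\ge0\}$$
are compact. They contain $S_\varepsilon$ and decrease to $V$ as $\varepsilon\downarrow0$. In particular, every cluster point of $\varepsilon$-solutions as $\varepsilon\to0$ belongs to $V$. The difficulty is that $V$ may be larger than $S$.

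The next two lemmas give two different ways of finding $\varepsilon$-solutions.

**Lemma 3.2** *If $x\in C$, $c\in\mathbb R$ and $m(x)>c$, then $\Phi(x,\cdot)>c$ on $A_\varepsilon(x)$ for all small $\varepsilon$. In particular, a point $x\in Z$ with $m(x)>0$ belongs to $S_\varepsilon$ for all small $\varepsilon$.*

*Proof* The sets $P=\{y\in C:\Phi(x,y)\le c\}$ and $\operatorname{cl}A_\varepsilon(x)$ are closed and convex, hence $\tau$-compact. The latter decrease to $A(x)$, which does not meet $P$. So they do not meet $P$ when $\varepsilon$ is small. □

**Lemma 3.3** *Let $U$ be an open subset of $C$ which contains $S$ and whose boundary $\partial U$ in $C$ does not meet $V$. Then $S_\varepsilon\cap U\ne\emptyset$ for all small $\varepsilon$.*

*Proof* By compactness, $V_\varepsilon\cap\partial U=\emptyset$ for all small $\varepsilon$. For such an $\varepsilon$, we enlarge the constraint only inside $U$:
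$$B(x)=\begin{cases}A_\varepsilon(x),&x\in U,\\ A(x),&x\notin U,\end{cases}\qquad F=D\cup\big(D_\varepsilon\cap\operatorname{cl}_\tau U\big).$$
Since $U$ is open and $A(x)\subset B(x)$ for every $x$, the mapping $B$ is locally selectionable. The set $F$ is closed and satisfies $\operatorname{fix}(B)\subset F\subset D_\varepsilon$.

Let $x\in F$ be given by Lemma 3.1, and note that $m(x)\ge0$. If $x\notin U$, then either $x\in D$ or $x\in D_\varepsilon\cap\partial U$. The first case gives $x\in S\subset U$, and the second gives $x\in V_\varepsilon\cap\partial U$. Both are impossible. Thus $x\in U$, and $x$ is an $\varepsilon$-solution. □

We can now describe the obstruction to convergence.

**Theorem 3.1** *Assume (H1)–(H3), and let $(A_\varepsilon)$ be an outer approximation of $A$. Then at least one of the following assertions holds:*

1. *$\varrho(S_\varepsilon,S)\to0$ as $\varepsilon\to0$;*
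2. *there are an open set $O\supset S$ and a compact connected set $\Gamma\subset Z\cap O$ such that $m\le0$ on $Z\cap O$, $m=0$ on $\Gamma$, $\Gamma\cap S\neq\emptyset$ and $\Gamma\setminus D\ne\emptyset$.*

*Proof* Suppose that the first assertion fails. Choose $\delta>0$ and $\varepsilon_j\to0$ with $\varrho(S_{\varepsilon_j},S)\ge2\delta$, and put $O=\{x\in C:\varrho(x,S)<2\delta\}$. By Lemma 3.2, $m\le0$ on $Z\cap O$. Therefore $m=0$ on the compact set
$$N=\{x\in V:\varrho(x,S)\le\delta\}.$$

Let $N_1=\{x\in V:\varrho(x,S)=\delta\}$. Suppose that $N=K\cup K'$, where $K\supset S$ and $K'\supset N_1$ are disjoint compact sets. Then
$$K=\{x\in V:\varrho(x,S)<\delta\}\setminus K'$$
is both compact and open in $V$. A sufficiently small open neighborhood $U\subset O$ of $K$ therefore satisfies $V\cap\partial U=\emptyset$. By Lemma 3.3, $S_{\varepsilon_j}$ meets $O$ for large $j$, which is a contradiction.

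By the separation lemma, some compact connected set $\Gamma\subset N$ meets both $S$ and $N_1$. Since $N_1\subset V\setminus S$, no point of $N_1$ belongs to $D$. □

As a first consequence, any positive tolerance at the infeasible points restores convergence. One may take, for instance, any positive power of $\operatorname{dist}(x,A(x))$.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, let $r:C\to[0,+\infty[$ be any function which is positive on $C\setminus D$. Then there are points $x_\varepsilon\in D_\varepsilon$ such that $\varrho(x_\varepsilon,S)\to0$ as $\varepsilon\to0$ and*
$$\Phi(x_\varepsilon,y)\ge-r(x_\varepsilon)\quad\forall y\in A_\varepsilon(x_\varepsilon).$$

*Proof* Let $\widetilde S_\varepsilon\supset S_\varepsilon$ be the set of points of $D_\varepsilon$ satisfying this inequality. If the first assertion of Theorem 3.1 holds, we are done. Otherwise, since $\Gamma$ is connected, some $x^*\in\Gamma\cap D\subset S$ is a limit of points of $\Gamma\setminus D$. Each of these points satisfies $m(x)=0>-r(x)$, so it lies in $\widetilde S_\varepsilon$ for all small $\varepsilon$ by Lemma 3.2. Hence $\varrho(x^*,\widetilde S_\varepsilon)\to0$. □

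## 4 Convergence of Approximate Solutions: A Perturbation Approach

We now return to $\varepsilon$-solutions without any tolerance. For $u\in E^*$, let
$$\Phi^u(x,y)=\Phi(x,y)+\langle u,y-x\rangle.$$
For a quasi-variational inequality, this amounts to changing the right-hand side. We denote by $m^u$, $V^u$, $S^u$ and $S^u_\varepsilon$ the objects associated with $\Phi^u$. The sets $D$ and $Z$ do not depend on $u$.

**Theorem 4.1** *Assume (H1)–(H3), suppose that $\Phi$ is convex in its second variable, and let $(A_\varepsilon)$ be an outer approximation of $A$. Then there is a set $\mathcal N\subset E^*$, contained in countably many Lipschitz hypersurfaces, such that the following hold for every $u\notin\mathcal N$:*

1. *there are $x_\varepsilon\in S^u_\varepsilon$ with $\varrho(x_\varepsilon,S^u)\to0$ as $\varepsilon\to0$; in particular, every cluster point of this family is an exact solution;*
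2. *the infeasible cluster points of $\varepsilon$-solutions as $\varepsilon\to0$ are exactly the points of $V^u\setminus D$, and each of them is the limit of a whole family $x'_\varepsilon\in S^u_\varepsilon$.*

*Proof* By convexity, every $\Phi^u$ satisfies (H2) and (H3). Let $\mathcal B$ be a countable base of $(C,\tau)$, and let $\Delta$ be the norm diameter of $C$. The space of continuous functions on $(C,\tau)$ is separable. So there is a countable set $\Xi\subset E^*\setminus\{0\}$ whose elements approximate every functional uniformly on $C$.

For $O\in\mathcal B$, $\xi\in\Xi$ and an integer $j\ge1$, let $\mathcal N(O,\xi,j)$ be the set of all $u\in E^*$ such that

- (a) $m^u\le0$ on $Z\cap O$;
- (b) some $x\in Z\cap O$ satisfies $m^u(x)=0$ and $\langle\xi,y-x\rangle\ge1/j$ for every $y\in A(x)$.

Let $\mathcal N$ be the union of these countably many sets.

We first show that $\mathcal N(O,\xi,j)$ lies in a Lipschitz hypersurface, by a cone argument of the kind used for monotone operators in [20]. Write $E^*=H\oplus\mathbb R\xi$ with $H$ closed. Let $u$ and $u'=u+\eta+t\xi$ belong to $\mathcal N(O,\xi,j)$, with $\eta\in H$ and $t\ge0$. Take $x$ given by (b) for $u$, and use (a) for $u'$. We obtain
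$$0\ge m^{u'}(x)\ge m^u(x)+\frac tj-\Delta\|\eta\|=\frac tj-\Delta\|\eta\|.$$
By symmetry, $|t|\le j\Delta\|\eta\|$ whatever the sign of $t$. Thus $\mathcal N(O,\xi,j)$ is the graph of a Lipschitz function on a subset of $H$, and this function has a Lipschitz extension to $H$.

Now let $u\notin\mathcal N$. We claim that
$$\text{every neighborhood of a point of } V^u\setminus D \text{ contains some } z\in Z \text{ with } m^u(z)>0.\tag{1}$$
Otherwise, there are $x\in V^u\setminus D$ and $O\in\mathcal B$ containing $x$ for which (a) holds. Then $m^u(x)=0$. Since $x$ lies outside the closed convex set $A(x)$, the Hahn–Banach theorem and the choice of $\Xi$ give $\xi\in\Xi$ and $j$ for which (b) holds. Hence $u\in\mathcal N$, a contradiction.

By (1), the second assertion of Theorem 3.1 is impossible for $\Phi^u$. This proves the first statement. By (1) and Lemma 3.2, $\varrho(x,S^u_\varepsilon)\to0$ for every $x\in V^u\setminus D$. Since all cluster points of $\varepsilon$-solutions lie in $V^u$, the second statement follows. □

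*Remark 4.1* Let $\tau$ be the weak topology and $\Phi(x,y)=\langle Lx,y-x\rangle$, where $L:E\to E^*$ is bounded and linear, and $\langle Lx,x\rangle\ge c\|x\|^2$ with $c>0$. Then (H2) and (H3) hold, and the convergence in the first statement takes place in norm. Indeed, let $x_j\in S^u_{\varepsilon_j}$ converge weakly to $x\in S^u$, and let $g$ be a continuous selection of $A$ with $g(x)=x$. Testing with $g(x_j)$ gives
$$c\|x_j-x\|^2\le\langle Lx_j+u,\,g(x_j)-x\rangle-\langle Lx+u,\,x_j-x\rangle\longrightarrow0.$$

The following example shows that the exceptional set can contain half of a hyperplane.

*Example 4.1* Let $n\ge2$ and $C=[-1,1]^n$, with the Euclidean norm and the metric enlargement. Write $x=(x_1,x_2,z)$, where $z$ is absent if $n=2$. Let $p$ be the projection of $\mathbb R$ onto $[-1,1]$, and define
$$a(x)=\big(p(x_1-x_2),\,p(x_1+x_2),\,0\big),\qquad A(x)=\begin{cases}\{a(x)\},&x_1\ge0,\\ [\,a(x),(1,x_2,0)\,],&x_1<0.\end{cases}$$
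The mapping $A$ is continuous on $\{x_1\ne0\}$ and has the continuous selection $a$. So it is lower semicontinuous.

We check that $\operatorname{fix}(A)=\{0\}$. A fixed point has $z=0$, and there are four cases.

- If $x_1=0$, then $a_1(x)=-x_2$, so $x=0$.
- If $x_1>0$, then $a_2(x)=x_2$ forces $x_2=1$, and then $a_1(x)=x_1-1\ne x_1$.
- If $x_1<0$ and $x_2>-1$, the only point of $A(x)$ with second coordinate $x_2$ is $(1,x_2,0)\ne x$.
- If $x_1<0$ and $x_2=-1$, all points of $A(x)$ have first coordinate at least $x_1+1$.

Thus (H1) holds. Take $\Phi=0$. Since $A(0)=\{0\}$, we have $S^u=\{0\}$ for every $u$.

Let $u=(0,u_2,u')$ with $u_2<0$. Suppose that $\varepsilon<1/4$, $x\in D_\varepsilon$ and $\|x\|<1/4$. Then $\|z\|\le\varepsilon$, and $A(x)$ contains a point $y=(y_1,y_2,0)$ with $x_2\le y_2\le1/2$. For $0<r<\varepsilon$, the point $y-ru/\|u\|$ belongs to $A_\varepsilon(x)$, and
$$\Phi^u\big(x,y-ru/\|u\|\big)\le\varepsilon\|u'\|-r\|u\|.$$
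This is negative when $r$ is close to $\varepsilon$. Hence all $\varepsilon$-solutions stay at distance at least $1/4$ from the solution.

For $n=2$ and $u=(0,-1)$, we can find their limit. Every $A(x)$ contains a point $y$ with $y_2\ge x_2$, so $S^u_\varepsilon=D_\varepsilon\cap\{x_2=1\}$. For $0<r<1$, the value $A(-r,1)$ is the segment joining $(-1,1-r)$ to $(1,1)$, which passes within $r$ of $(-r,1)$. Hence $(0,1)\in Z$. On the other hand, $Z\subset\{x_1=0\}$, because $A$ is continuous and has no fixed point off this line. Therefore *all $\varepsilon$-solutions converge to the infeasible point $(0,1)$, although the unique solution is the origin.*

Finally, for $n=2$, we have $m^u(0,1)=-u_1$. By Lemma 3.2, the point $(0,1)$ is an $\varepsilon$-solution for all small $\varepsilon$ whenever $u_1<0$. So the first statement of Theorem 4.1 cannot be asserted for every choice of $x_\varepsilon$.

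## 5 Exact Solutions for Sub-Lower Semicontinuous Mappings

In this section, $\tau$ is the norm topology. As in [6,11], $A$ is *sub-lower semicontinuous* at $x$ iff, for every $\varepsilon>0$, there is $y\in A(x)$ such that $\operatorname{dist}(y,A(x'))<\varepsilon$ for all $x'$ near $x$.

Following Brown [15,16], the *derived mapping* of a mapping $F$ between topological spaces is
$$F'(x)=\{y\in F(x):\text{ every neighborhood of } y \text{ meets } F(x') \text{ for all } x' \text{ near } x\}.$$
We put $F^{(0)}=F$ and $F^{(\alpha+1)}=(F^{(\alpha)})'$, and we take intersections at limit ordinals. Derivation preserves inclusions and commutes with restriction to open sets. It also preserves closed convex values in a normed space. A mapping is lower semicontinuous if and only if $F'=F$. In particular, a continuous selection on an open set remains a selection of every $F^{(\alpha)}$ there.

We say that $F$ is *sub-lower semicontinuous of order $\alpha$* iff all values of $F^{(\alpha)}$ are nonempty. For compact values, order one is ordinary sub-lower semicontinuity. Indeed, the latter says that the $1$-Lipschitz function $y\mapsto\limsup_{x'\to x}\operatorname{dist}(y,F(x'))$ has infimum zero on $F(x)$, and this infimum is attained.

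We first recall why the derivation stops. The first case of the next lemma is Brown's theorem [15]. We claim no novelty for the lemma, and we include a proof covering both cases.

**Lemma 5.1** *Let $F$ be a mapping with closed convex values from a topological space to a normed space. Suppose that $F$ is sub-lower semicontinuous of finite order $k$, and that one of the following holds:*

1. *all values lie in one affine subspace of dimension at most $k$;*
2. *$k\ge1$, and every value has dimension at most $k-1$.*

*Then $F^{(k)}$ is lower semicontinuous.*

*Proof* We start with an observation on a closed hyperplane $H$ and a convex-valued mapping $G$. If $G'(x)$ has points $y_+$ and $y_-$ strictly on the two sides of $H$, then
$$(G\cap H)'(x)=G'(x)\cap H.\tag{2}$$
To see the nontrivial inclusion, let $y\in G'(x)\cap H$. As $x'\to x$, choose points of $G(x')$ converging to $y$, $y_+$ and $y_-$. The segment joining the first of them to one of the other two meets $H$ at a point that converges to $y$.

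We argue by induction on $k$. The initial cases, $k=0$ in the first alternative and $k=1$ in the second, concern singleton values and are immediate.

For the induction step, put $G=F^{(k-1)}$. Let $y\in G'(x)$ and $\delta>0$, and choose an open neighborhood $W$ of $x$ on which $\operatorname{dist}(y,G(\cdot))<\delta$. It suffices to prove that $\operatorname{dist}(y,G'(x_1))<5\delta$ for every $x_1\in W$.

Choose $y_0\in G(x_1)$ with $\|y_0-y\|<\delta$, and choose $y_1\in G'(x_1)$. We may assume that $\|y_1-y_0\|>4\delta$. Take a functional $\pi$ of norm one with $\pi(y_1-y_0)=\|y_1-y_0\|$, and let
$$H=\{v:\pi(v)=\pi(y_0)+3\delta\}.$$
On $W$, every value of $G$ has a point with $\pi<\pi(y_0)+2\delta$. Since $y_1\in G'(x_1)$, there is an open neighborhood $W_1\subset W$ of $x_1$ on which every value of $G$ has points strictly on both sides of $H$.

Applying (2) repeatedly, we get $(F\cap H)^{(k-1)}=G\cap H$ on $W_1$, and these sets are nonempty. On $W_1$, intersection with $H$ lowers the relevant dimension bound by one. By the induction hypothesis, $G\cap H$ is lower semicontinuous on $W_1$, so $G(x_1)\cap H\subset G'(x_1)$. The point where $[y_0,y_1]$ meets $H$ therefore belongs to $G'(x_1)$, and its distance to $y$ is less than $4\delta$. □

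The next construction raises the order without creating a fixed point. By a *cube* we mean a finite or countable product of copies of $[-1,1]$, with the product topology.

**Lemma 5.2** *Let $Q$ be a cube, $\alpha$ an ordinal, and $T:Q\times\,]0,1]\rightrightarrows Q$ a mapping with nonempty, compact and convex values. Suppose that*

1. *$x\notin T(x,t)$ for every $(x,t)$;*
2. *each coordinate of each point of $T(x,t)$ differs from that of $x$ by at most $2t$;*
3. *for every $\beta<\alpha$, there is $t_\beta>0$ such that $T^{(\beta)}(x,t)\ne\emptyset$ whenever $x\in Q$ and $0<t<t_\beta$.*

*Define a mapping of $Q\times[-1,1]$ into itself by*
$$\widehat T(x,t)=\begin{cases}\{(x,1)\},&t\le0,\\ \operatorname{conv}\big(\{(x,-1)\}\cup(T(x,t)\times\{1\})\big),&t>0.\end{cases}$$
*Then $\widehat T$ has compact convex values, is sub-lower semicontinuous of order $\alpha$, and has no fixed point.*

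*Proof* The values are clearly compact and convex, and there is no fixed point with $t\le0$. Suppose that $t>0$ and
$$(x,t)=(1-\lambda)(x,-1)+\lambda(y,1)\quad\text{with } y\in T(x,t).$$
Then $\lambda=(1+t)/2>0$, so $y=x$. This contradicts the first assumption.

On the open sets $\{t<0\}$ and $\{t>0\}$, the mapping $\widehat T$ has the continuous selections $(x,1)$ and $(x,-1)$, respectively. All its derived mappings are therefore nonempty there. Moreover, $T^{(\beta)}(x,t)\times\{1\}\subset\widehat T^{(\beta)}(x,t)$ for $t>0$.

It remains to prove, by induction on $\beta\le\alpha$, that $(x,1)\in\widehat T^{(\beta)}(x,0)$ for every $x\in Q$. Only the successor step needs an argument. Suppose that the claim holds for some $\beta<\alpha$, and let $(x',t)\to(x,0)$. If $t\le0$, then $(x',1)\in\widehat T^{(\beta)}(x',t)$. If $0<t<t_\beta$, this set contains a point $(y,1)$ with $y\in T(x',t)$, and $y\to x$ by the second assumption. Thus $(x,1)\in\widehat T^{(\beta+1)}(x,0)$. □

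**Proposition 5.1** *The following mappings exist, with compact convex values and without fixed points:*

1. *for every integer $k\ge1$, a mapping of $[-1,1]^k$ into itself which is sub-lower semicontinuous of order $k-1$ and whose values have dimension at most $k-1$;*
2. *for every countable ordinal $\alpha$, a mapping of $[-1,1]^{\mathbb N}$ into itself which is sub-lower semicontinuous of order $\alpha$.*

*Proof* Let $F$ be a mapping of a cube into itself, and let $\lambda:\,]0,1]\to[0,1]$ be continuous. Put $T(x,t)=(1-\lambda(t))x+\lambda(t)F(x)$. Transfinite induction gives
$$T^{(\beta)}(x,t)\supset(1-\lambda(t))x+\lambda(t)F^{(\beta)}(x).\tag{3}$$

For the first statement, let $\sigma(s)=1$ for $s\le0$ and $\sigma(s)=-1$ for $s>0$. The mapping $F_1(s)=\{\sigma(s)\}$ settles the case $k=1$. Given $F_k$, take $T(x,t)=(1-t)x+tF_k(x)$. By (3), Lemma 5.2 applies with $\alpha=k$. The mapping $F_{k+1}=\widehat T$ has order $k$, and its values have dimension at most $k$.

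We prove the second statement by induction on $\alpha$. For $\alpha=0$, take $x\mapsto\{(\sigma(x_1),0,0,\dots)\}$. For $\alpha>0$, choose ordinals $\alpha_j<\alpha$, $j\ge1$, such that each $\beta<\alpha$ satisfies $\beta\le\alpha_j$ for all large $j$. Let $G_j$ be a mapping of order $\alpha_j$, with compact convex values and without fixed points, on a copy $Q_j$ of $[-1,1]^{\mathbb N}$. On $Q=\prod_jQ_j$, define
$$T(x,t)=\prod_{j\ge1}\Big((1-\lambda_j(t))x_j+\lambda_j(t)G_j(x_j)\Big),\qquad\lambda_j(t)=\max\Big\{0,\,t-\frac1{j+1}\Big\}.$$
For each $t>0$, some $\lambda_j(t)$ is positive, and all of them are at most $t$. So the first two assumptions of Lemma 5.2 hold.

Let $\beta<\alpha$, and choose $J$ such that $\alpha_j\ge\beta$ for $j\ge J$. On the open set $\{t<1/J\}$, the factors with $j<J$ are the continuous mappings $\{x_j\}$. The other factors have order $\beta$ by (3). A basic neighborhood in $Q$ restricts only finitely many coordinates. Hence, by induction on $\gamma\le\beta$, the product of the $\gamma$-th derived mappings of the factors is contained in $T^{(\gamma)}$ on this open set. This gives the third assumption, with $t_\beta=1/J$.

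Since $Q\times[-1,1]$ is again a countably infinite product of intervals, $\widehat T$ is the required mapping. □

*Example 5.1* For $k=2$, the construction gives the following mapping on $[-1,1]^2$:
$$A(s,t)=\begin{cases}\{(s,1)\},&t\le0,\\ \big[\,(s,-1),\ ((1-t)s+t\sigma(s),\,1)\,\big],&t>0.\end{cases}$$
With $\Phi=0$, all hypotheses of [6, Theorem 5.1] hold. So there are $\varepsilon$-solutions for every $\varepsilon>0$. There is no exact solution, since $A$ has no fixed point.

We can now give the exact threshold. We denote the first uncountable ordinal by $\omega_1$.

**Theorem 5.1** *Let $C$ be a compact convex subset of a real Banach space, of dimension $n\in\{1,2,\dots,\infty\}$, and let $d\in\{0,1,\dots,\infty\}$. Put*
$$\kappa=\begin{cases}\min\{n,d+1\},&\text{if } n \text{ or } d \text{ is finite},\\ \omega_1,&\text{otherwise}.\end{cases}$$
*For an ordinal $\alpha$, let $\mathcal A_\alpha$ be the class of mappings $A:C\rightrightarrows C$ which are sub-lower semicontinuous of order $\alpha$ and have closed convex values of dimension at most $d$. The following assertions are equivalent:*

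1. *$\alpha\ge\kappa$;*
2. *for every $A\in\mathcal A_\alpha$ with $\operatorname{fix}(A)$ closed and every $\Phi$ satisfying (H2), there exists $x^*\in A(x^*)$ such that $\Phi(x^*,y)\ge0$ for every $y\in A^{(\alpha)}(x^*)$;*
3. *every $A\in\mathcal A_\alpha$ has a fixed point.*

*Proof* $(1)\Rightarrow(2)$. We show that $A^{(\alpha)}$ is lower semicontinuous. If $\kappa$ is finite, Lemma 5.1 shows that $A^{(\kappa)}$ is lower semicontinuous, and then $A^{(\alpha)}=A^{(\kappa)}$.

If $\kappa=\omega_1$, take a countable base $\mathcal B$ of $C$, and put
$$I_\beta=\{(U,W)\in\mathcal B\times\mathcal B:A^{(\beta)}(x)\cap W\ne\emptyset\ \ \forall x\in U\}.$$
These sets decrease inside a countable set, so $I_\beta=I_{\beta+1}$ for some countable $\beta$. Since the values are closed, $y\in A^{(\beta+1)}(x)$ if and only if each $W\in\mathcal B$ containing $y$ admits a $U\in\mathcal B$ containing $x$ with $(U,W)\in I_\beta$. Thus $I_\beta$ determines $A^{(\beta+1)}$, and it follows that $A^{(\beta+1)}=A^{(\beta+2)}=A^{(\alpha)}$.

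In both cases, Lemma 3.1 applies with $B=A^{(\alpha)}$ and $F=\operatorname{fix}(A)$.

$(2)\Rightarrow(3)$. An empty fixed point set is closed, and it would contradict (2) with $\Phi=0$.

$(3)\Rightarrow(1)$. Let $\alpha<\kappa$. If $\kappa$ is finite, then $C$ contains an affine copy $Q$ of $[-1,1]^\kappa$.

If $\kappa=\omega_1$, then $C$ contains an affinely homeomorphic copy $Q$ of $[-1,1]^{\mathbb N}$. To see this, assume that $0\in C$, and take linearly independent points $c_1,c_2,\dots$ of $C$. By the usual biorthogonalization, there are $v_i\in\operatorname{span}\{c_1,\dots,c_i\}$ and $\xi_i\in E^*$ with $\langle\xi_i,v_j\rangle=\delta_{ij}$. Let $b_i$ be the barycenter of the simplex with vertices $0,c_1,\dots,c_i$, and choose $r_i>0$ such that $b_i\pm r_iv_i\in C$. The mapping
$$(t_i)_{i\ge1}\longmapsto\sum_{i\ge1}2^{-i}(b_i+r_it_iv_i)$$
is affine, continuous and injective, and it takes its values in $C$.

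In either case, Proposition 5.1 gives a mapping $G:Q\rightrightarrows Q$ of order $\alpha$ without fixed points, whose values are compact, convex and of dimension at most $d$. By the Dugundji extension theorem [21], there is a continuous retraction $R:C\to Q$. Put $A=G\circ R$. By induction, $A^{(\alpha)}\supset G^{(\alpha)}\circ R$, so $A\in\mathcal A_\alpha$. A fixed point of $A$ would lie in $Q$ and be a fixed point of $G$. Hence $A$ has none. □

In particular, ordinary sub-lower semicontinuity guarantees a fixed point only when $C$ has dimension at most one or the values are required to be singletons.

In view of Theorem 4.1, one might hope to recover fixed points by translating the constraint sets. Our last result shows that this can fail for almost every small translation.

**Theorem 5.2** *Let $C=[-2,2]^2$ and $P=[-1/2,1/2]^2$. There is a sub-lower semicontinuous mapping $A:C\rightrightarrows[-3/2,3/2]^2$, whose values are points or compact segments, with the following properties:*

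1. *for every $v\in P$ and $\varepsilon>0$, some $x\in C$ satisfies $\operatorname{dist}(x,A(x)+v)<\varepsilon$;*
2. *for almost every $v\in P$, no $x\in C$ satisfies $x\in A(x)+v$.*

*Proof* We use a version of Kahane's construction of a Besicovitch set [22]. Let
$$K=\Big\{\sum_{j\ge1}d_j4^{-j}:d_j\in\{0,1\}\Big\}.$$
Then $K+2K=[0,1]$. The four-corner Cantor set $K\times K$ is purely unrectifiable and has finite length. By the Besicovitch projection theorem [23, Theorem 18.1], $K+\lambda K$ is null for almost every $\lambda$. By the Fubini theorem, the compact set
$$N_0=\{(a+(2+\theta)b,\ 2\theta-1):a,b\in K,\ \theta\in[0,1]\}$$
is null. So is the union $N$ of its images under the mappings $(p,q)\mapsto((p+i)/j,q)$, where $i\in\mathbb Z$ and $j\ge1$ is an integer.

For every $c\in\mathbb R$ and $t>0$, the set $N$ contains a segment $L(c,t)$ joining $(c,-1)$ to $(c+\eta,1)$ with $0\le\eta\le t$. Indeed, take $j>1/t$, write $jc=i+a+2b$ with $i\in\mathbb Z$ and $a,b\in K$, and put $\eta=b/j$.

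Define $A(s,t)=(s,t)+G(s,t)$, where
$$G(s,t)=\begin{cases}\{(-s/2,1)\},&t\le0,\\ L(-s/2,t),&0<t<1/2,\\ \{(-s/2,-1)\},&t\ge1/2.\end{cases}$$
The values of $A$ lie in $[-3/2,3/2]^2$. The mapping $G$ has continuous selections on $\{t<0\}$ and on $\{t>0\}$. Moreover, $(-s/2,1)\in G'(s,0)$, because $\eta\le t$. Hence $A$ is sub-lower semicontinuous.

For $v\in P$, the mapping $A+v$ sends $C$ into itself. A partition of unity gives it a continuous $\varepsilon$-approximate selection with values in $C$, as in [6, Lemma 5.1]. A Brouwer fixed point of this selection proves the first property. Finally, $x\in A(x)+v$ with $v\in P$ implies $-v\in G(x)\cap P\subset N$. Since $N$ is null, the second property follows. □

## 6 Conclusions

For compact convex domains, the convergence question of [6] has different answers for the two classes of constraint mappings considered there.

Under (H1)–(H3), approximate solutions can all stay away from the exact ones, but only in the degenerate situation described in Theorem 3.1. Any positive tolerance at infeasible points removes this failure. If the bifunction is convex in its second variable, so does every linear perturbation outside countably many Lipschitz hypersurfaces. These results concern suitably chosen approximate solutions and their distance to the solution set. They do not assert convergence of the whole family to a single point.

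For sub-lower semicontinuous mappings, there may be no exact solution to approach, and small translations need not help. The order of sub-lower semicontinuity required to guarantee a fixed point is exactly the number $\kappa$ of Theorem 5.1.
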